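# On Tree Width, Connectives, and Shannon Capacity in Default Logic and Autoepistemic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meier, Schmidt, Thomas, and Vollmer showed that, for every finite set $B$ of connectives, extension existence in default logic and expansion existence in autoepistemic logic are solvable in time $f(k)\cdot n$, where $k$ is the tree width of the subformula graph. We study how small $f$ can be. We define a number $c(B)$, the *capacity* of $B$, and solve both problems in time $2^{O(k\,c(B)^k)}\cdot n$. If $B$ together with the constant true is functionally complete and $\mathrm{FPT}\ne\mathrm{W[1]}$, then neither problem is solvable in time $2^{O(b^k)}\cdot n^{O(1)}$ for any $b<c(B)$.

The capacity is $3$ for $\{\land,\lor,\neg\}$ and $4$ once exclusive-or is added, but it is not always an integer. For every graph $H$ we construct complete sets $B_N$ such that $c(B_N)/N$ converges to the Shannon capacity of $H$.

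## 1 Introduction

Default logic [21] and autoepistemic logic [19] describe reasoning in which conclusions may have to be withdrawn. Both define the acceptable belief sets by a fixed-point equation, and in both it is $\Sigma_2^p$-complete to decide whether this equation has a solution [8]. Meier et al. [17] fixed a finite set $B$ of connectives and represented a knowledge base by the graph of its subformulae. From Courcelle's Theorem they derived linear-time algorithms for inputs in which this graph has bounded tree width $k$.

That method does not reveal the true dependence on $k$. Fichte, Hecher, and Schindler [6] note that it gives a tower of height at least five for default logic. They obtain a triple-exponential algorithm for a related graph, the semi-primal graph, and ask whether it can be improved. For $\exists\forall$-satisfiability, abduction, and circumscription, bounds of the form $2^{2^{\Theta(k)}}$ are known under the Exponential Time Hypothesis [12, 13]. Such bounds leave the base $b$ in $2^{b^k}$ open.

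In this paper we identify the base for both logics. We define the capacity $c(B)$ from the truth tables of the connectives and give algorithms with running time $2^{O(k\,c(B)^k)}\cdot n$. Assuming $\mathrm{FPT}\neq\mathrm{W[1]}$, we exclude every smaller base whenever $B\cup\{\top\}$ is functionally complete. These are exactly the sets that Beyersdorff et al. [2] classify as $\Sigma_2^p$-complete for extension existence. One might expect the base to be $2$, since a subformula has two truth values. But a subformula in a separator may have arguments on both sides, and then it transmits more than its value. The capacity measures how much more.

We then examine which bases occur. The set $\{\land,\lor,\neg\}$ has capacity $3$. Adding exclusive-or gives $4$, and adding majority of odd arity $r\ge3$ instead gives $r+1$. So, unlike the classifications in [2], the answer is not determined by the clone that $B$ generates. In general, finding the base includes finding the Shannon capacity of an arbitrary graph, and the base need not be an integer. Moreover, the base of a union of two sets of connectives can be superpolynomial in their separate bases. Appendix A treats the implication problem, the third problem of [17].

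The closest technical precedent is the work of Groenland et al. [9] on graph homomorphisms and cutwidth. They introduce the asymptotic induced matching number of a matrix, prove conditional lower bounds in terms of it, and leave a matching algorithm open. Our capacity is their parameter, taken over a family of matrices, and Lemmas 2 and 11 adapt two of their inequalities. Other borrowed ideas are the representation of partial solutions by neighbourhoods [4], the grid layout of width lower bounds [15], and the addressing of variables by logarithmically many vertices [5, 13]. Other running-time lower bounds under $\mathrm{FPT}\ne\mathrm{W[1]}$ appear in [18].

## 2 Preliminaries

**Complexity Theory.** We refer to [7] for parameterized complexity. The clique problem, parameterized by the size of the clique, is $\mathrm{W[1]}$-complete. The input length is denoted by $n$, logarithms are binary, and $[m]=\{1,\dots,m\}$. Hidden constants may depend on $B$ and on the base $b$ under consideration.

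**Connectives.** Throughout, $B$ is a finite set of Boolean functions, and a $B$-formula uses only connectives from $B$. We call $B$ *rich* if $B\cup\{\top\}$ is functionally complete. In that case we follow Lewis [14] and put a variable $x_\top$ into the knowledge base as a substitute for $\top$. Every Boolean function can then be written as a $B$-formula.

**Default Logic.** A default theory $(W,D)$ consists of finite sets $W$ of formulae and $D$ of defaults $d=\frac{\alpha_d:\beta_d}{\gamma_d}$. For a set $E$ of formulae, let $\Gamma(E)$ be the least deductively closed superset of $W$ that contains $\gamma_d$ whenever it contains $\alpha_d$ and $\neg\beta_d\notin E$. A *stable extension* is a set $E$ with $E=\Gamma(E)$. Every stable extension is the deductive closure of $W$ and some conclusions, and it is consistent if $W$ is [21]. The problem $\mathrm{EXT}(B)$ asks whether a theory built from $B$-formulae has a stable extension.

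**Autoepistemic Logic.** Here formulae may also contain the operator $L$, and entailment treats each $L\varphi$ as a variable. Let $\Sigma$ be a finite set of formulae, and let $\Lambda$ consist of exactly one of $L\varphi$ and $\neg L\varphi$ for each subformula $L\varphi$ of $\Sigma$. Then $\Lambda$ is *full* if, for all these subformulae, $L\varphi\in\Lambda$ iff $\Sigma\cup\Lambda\models\varphi$. The problem $\mathrm{EXP}(B)$ asks whether a set $\Sigma$ of autoepistemic $B$-formulae has a stable expansion. By Niemelä [20], this holds iff a full set exists.

**Tree Width.** A tree decomposition of a graph is a tree $T$ with a *bag* $X_t$ of vertices at each node $t$. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The width is the largest bag size minus one. For a graph of tree width $k$, a decomposition of width $k$ with $O(n)$ nodes of degree at most three can be found in time $2^{O(k^3)}n$ [3].

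The *graph of an instance* is the Gaifman graph of the structure used in [17]. It has one vertex for each distinct subformula and one for each default. Variables and formulae $L\varphi$ are *atoms*. All other formulae $f(y_1,\dots,y_r)$ are *gates*. A gate is adjacent to its arguments, and a default is adjacent to its three formulae. The tree width of an instance is that of its graph, which we regard as part of the input.

Two details need comment. The vocabulary of [17] only marks the formulae $L\varphi$. We also join $L\varphi$ to $\varphi$, since otherwise the structure does not record what is believed. Our lower bounds hold with or without these edges. Further, [17] adds the formulae $\neg\beta_d$ and $\neg L\varphi$ as vertices. Our algorithms ignore these extra vertices, and our lower bounds allow for them.

## 3 Cut Matrices

A *triangular family* in a $0/1$-matrix $M$ is a sequence of row–column pairs $(\rho_1,\sigma_1),\dots,(\rho_m,\sigma_m)$ with $M(\rho_i,\sigma_i)=1$ for all $i$ and $M(\rho_i,\sigma_j)=0$ for $i<j$. Let $\operatorname{tri}(M)$ be the largest length of such a family.

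**Definition 1.** Let $f$ have arity $r$ and let $I\subseteq[r]$. The *cut matrix* $M_{f,I}$ has rows $(\epsilon,u)\in\{0,1\}\times\{0,1\}^{I}$ and columns $(\epsilon',u')\in\{0,1\}\times\{0,1\}^{[r]\setminus I}$. Its entry is $1$ iff $\epsilon=\epsilon'=f(u,u')$. We call $\epsilon$ and $\epsilon'$ the *value bits*.

Let $\mathcal M_B$ consist of all cut matrices of functions in $B$ and the $2\times2$ identity matrix $U$, whose rows and columns consist of a value bit only. With $\otimes$ denoting the Kronecker product, the *capacity* of $B$ is
$$c(B)=\sup\bigl\{\operatorname{tri}(M_1\otimes\dots\otimes M_\ell)^{1/\ell}\ \big|\ \ell\ge1,\ M_1,\dots,M_\ell\in\mathcal M_B\bigr\}.$$

Clearly $2\le c(B)<\infty$. The next lemma is used for the lower bounds, and the one after it for the algorithms.

**Lemma 2.** *Let $1<b<c(B)$. For some $\ell$, there is a product of $\ell$ matrices from $\mathcal M_B$ with a $q\times q$ identity submatrix, where $q$ is a power of two and $q>b^\ell$.*

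*Proof.* Choose a product $M$ of $\ell_0$ matrices with a triangular family of length $m>b^{\ell_0}$. Each tuple in $[m]^g$ names a row and a column of $M^{\otimes g}$, and these meet in a $1$. At least $m^g/(gm)$ tuples have the same sum. Of two distinct such tuples, each is smaller than the other in some coordinate, so both cross entries are $0$. For large $g$ we have $m^g/(gm)>2b^{\ell_0g}$. Put $\ell=\ell_0g$ and round down to a power of two. ∎

For a set $R$ of rows, its *neighbourhood* $N(R)$ is the set of columns having a $1$ in some row of $R$.

**Lemma 3.** *Let $N_0\supseteq\dots\supseteq N_m$ be neighbourhoods in $M$. There is a list of at most $\operatorname{tri}(M)$ rows such that every $N_i$ is the neighbourhood of an initial segment of the list.*

*Proof.* Treat $N_m,\dots,N_0$ in this order. While the current set $N_i$ contains an uncovered column $\sigma$, append a row $\rho$ with $\sigma\in N(\{\rho\})\subseteq N_i$. The chosen pairs $(\rho,\sigma)$ form a triangular family. ∎

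**Entailment along a decomposition.** Fix a decomposition of width $k$ and degree at most three. For each gate $x=f(y_1,\dots,y_r)$ and each position $i$, choose a node whose bag contains $x$ and $y_i$. Call this node the *home* of $(x,i)$.

For adjacent nodes $s,t$, let $T_{st}$ be the component of $T-st$ containing $s$. Let $S_{st}$ be the set of formulae in $X_s\cap X_t$. Define a Kronecker product $M_{st}$ with one factor for each $x\in S_{st}$. For an atom the factor is $U$. For a gate with connective $f$ it is $M_{f,I}$, where $I$ is the set of positions whose home lies in $T_{st}$. The empty product is the matrix $(1)$. Then $M_{ts}$ is the transpose of $M_{st}$, a row is named by $O(k)$ bits, and
$$\operatorname{tri}(M_{st})\le c(B)^{k+1}.\tag{1}$$

Suppose that each node has some *requirements*, each of which prescribes the truth value of a formula in its bag. Let $\Phi$ be the resulting set of formulae and negated formulae. A *partial model* on $T_{st}$ assigns bits to the formulae in the bags of $T_{st}$. It must meet the requirements of these nodes and evaluate correctly every gate of its domain outside $S_{st}$. Such a gate occurs only in bags of $T_{st}$, so its arguments belong to the domain.

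A partial model determines a row of $M_{st}$. This row lists the values of the formulae in $S_{st}$ and of their arguments with home in $T_{st}$. Let $R_{st}$ be the set of all these rows, and put $N_{st}=N(R_{st})$. Adding requirements can only shrink $N_{st}$.

**Lemma 4.** *Let $t$ have neighbours $s_1,\dots,s_m$. Given the requirements at $t$, one can compute in time $2^{O(k)}$*

1. *the set $N_{ts_j}$ from the sets $N_{s_it}$ with $i\ne j$;*
2. *whether $\Phi\models x$ and whether $\Phi\models\neg x$, for each formula $x\in X_t$, from all sets $N_{s_it}$.*

*Proof.* Let $\eta$ assign bits to the formulae in $X_t$, and let $\rho_i$ be a row of $M_{s_it}$ for each $i$. These data supply one bit for each argument position of each gate $x\in X_t$. If the position has home $t$, take the bit from $\eta$. If its home lies in $T_{s_it}$, then $x\in S_{s_it}$, and we take the bit from $\rho_i$. Say that $(\eta,\rho_1,\dots,\rho_m)$ *fits* if

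- $\eta$ meets the requirements at $t$,
- the value bits of every $\rho_i$ agree with $\eta$, and
- for every gate $x\in X_t$, its connective maps the supplied bits to $\eta(x)$.

Fix $j$ and all components except $\rho_j$. They determine a column $\sigma$ of $M_{s_jt}$, made of the values $\eta(x)$ and the supplied argument bits with home outside $T_{s_jt}$. The tuple fits iff
$$M_{s_jt}(\rho_j,\sigma)=1\quad\text{and}\quad C_j.\tag{2}$$
Here $C_j$ does not involve $\rho_j$. It says that $\eta$ meets the requirements, the other rows agree with $\eta$, and the gates in $X_t\setminus S_{s_jt}$ are correct.

Different branches at $t$ share only vertices of $X_t$. Hence partial models on the branches that agree with $\eta$ can be united with $\eta$. Conversely, a partial model on $T_{ts_j}$ restricts to partial models on the branches $T_{s_it}$, $i\ne j$. Thus $R_{ts_j}$ consists of the $\sigma$ arising from choices of $\eta$ and $\rho_i\in R_{s_it}$, $i\ne j$, that satisfy $C_j$. By (2),
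$$N_{ts_j}=\{\rho_j\mid(\eta,\rho_1,\dots,\rho_m)\text{ fits for some }\eta\text{ and some }\rho_i\in R_{s_it},\ i\ne j\}.$$
In the same way, $\eta$ is induced by a model of $\Phi$ iff the tuple fits for some $\rho_i\in R_{s_it}$, $i\in[m]$. This decides the entailments in part 2.

By (2), applied to the index $i$, neither description changes when $R_{s_it}$ is replaced by a set with the same neighbourhood. Replace these sets, one after another, by $\{\rho\mid N(\{\rho\})\subseteq N_{s_it}\}$. It remains to enumerate $2^{O(k)}$ tuples. ∎

**Grids.** We now show that $\ell$ vertices of a separator can carry a digit from $[q]$. A *grid* of length $P$ and height $h$ consists of relations $Q_{p,j}\subseteq[q]^2\times\{0,1\}^2$ for $p\in[P]$ and $j\in[h]$. A *solution* is a choice of digits $a_{p,j}$ and bits $e_{p,j}$, including $a_{0,j}$ and $e_{p,0}$, such that
$$(a_{p-1,j},\,a_{p,j},\,e_{p,j-1},\,e_{p,j})\in Q_{p,j}\quad\text{for every cell }(p,j).$$
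The cells $(p,1),\dots,(p,h)$ form *layer* $p$.

**Lemma 5.** *Let $B$ be rich and let $\ell,q$ be as in Lemma 2. From a grid one can compute in polynomial time a set $W\ni x_\top$ of $B$-formulae and a path decomposition of its graph such that:*

1. *The models of $W$ and the solutions of the grid induce the same assignments to the variables $e_{p,j}$.*
2. *The bags are $X_{p,j}$, in lexicographic order, and have size $\ell h+O(1)$.*
3. *Vertices containing $e_{p,h}$ lie only in $X_{p,h}$. Vertices with no variable other than $x_\top$ lie in all bags.*

*Proof.* Let $(\rho_a,\sigma_a)_{a\in[q]}$ be the identity submatrix of $M=M_1\otimes\dots\otimes M_\ell$. Between cells $(p,j)$ and $(p+1,j)$ we place $\ell$ formulae, the *links leaving* $(p,j)$. For a factor $U$, the link is a fresh variable. For a factor $M_{f,I}$, it is $f$ applied to fresh variables. The arguments in positions $I$ *belong* to $(p,j)$, and the others belong to $(p+1,j)$.

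Each cell also has private variables encoding two digits $a,a'$. The formula of the cell states that

- $(a,a',e_{p,j-1},e_{p,j})\in Q_{p,j}$;
- if $p>1$, the values of the entering links, together with their arguments belonging to the cell, spell $\sigma_a$;
- if $p<P$, the values of the leaving links, together with their arguments belonging to the cell, spell $\rho_{a'}$.

Let $W$ consist of $x_\top$ and the cell formulae. By the definition of cut matrices, the links between two cells can spell $\rho_{a'}$ on one side and $\sigma_a$ on the other iff $M(\rho_{a'},\sigma_a)=1$, that is, iff $a'=a$. This proves part 1.

Equal subformulae are a single vertex, so we must prevent two cells from sharing, say, the negation of a link. As $B$ is rich, it contains a nonconstant function $f^*$ of arity at least two. For suitable constants in all positions but one, $f^*$ computes the identity or the negation. Give each cell private variables for these constants, and let its formula also fix their values. The cell refers to a link $x$ only through its *tap*, which is $f^*$ applied to $x$ and these private variables. Each cell formula thus arises from one of finitely many fixed $B$-formulae by substituting its taps, its private variables, the link arguments belonging to it, and $x_\top,e_{p,j-1},e_{p,j}$.

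Only $O(1)$ vertices have no variable other than $x_\top$. Put them into all bags. In addition, put into $X_{p,j}$

- the links leaving $(p,j')$ for $j'\le j$, and those leaving $(p-1,j')$ for $j'\ge j$;
- the link arguments belonging to $(p,j)$;
- all subformulae of its cell formula, except link arguments belonging to other cells.

This gives at most $\ell(h+1)+O(1)$ vertices. The edge between a link and an argument lies in the bag of the cell to which that argument belongs. Every other edge lies in the bag of a cell in whose formula it occurs.

A link leaving $(p,j)$ lies in the interval of bags from $(p,j)$ to $(p+1,j)$, or in all bags if it is a constant symbol. Any other vertex containing a private variable or a link argument lies in just one bag, because a proper superformula of a link contains a tap. Each remaining vertex is built from $x_\top$ and the variables $e_{p,j}$. If it contains $e_{p,j}$, it can lie only in the consecutive bags $X_{p,j}$ and $X_{p,j+1}$, as far as these exist. This proves parts 2 and 3. ∎

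## 4 Default Logic

A *marking* $\pi$ gives each default $d$ three bits, $\mathrm{use}(d)$, $\mathrm{pre}(d)$, and $\mathrm{ref}(d)$. Put $\Phi_\pi=W\cup\{\gamma_d\mid\mathrm{use}(d)=1\}$. The marking is *truthful* if for every $d$
$$\mathrm{pre}(d)=1\iff\Phi_\pi\models\alpha_d,\qquad\mathrm{ref}(d)=1\iff\Phi_\pi\models\neg\beta_d.$$
The following is a form of Reiter's stage construction [21].

**Lemma 6.** *$(W,D)$ has a stable extension iff there are truthful markings $\pi_0\le\dots\le\pi_m$, ordered bitwise, such that every default $d$ satisfies:*

$(\ast)$ *In $\pi_0$ we have $\mathrm{use}(d)=0$. If $\mathrm{use}(d)$ changes between $\pi_i$ and $\pi_{i+1}$, then $\mathrm{pre}(d)=1$ in $\pi_i$. In $\pi_m$ we have $\mathrm{use}(d)=\mathrm{pre}(d)\land\neg\mathrm{ref}(d)$.*

*Proof.* Let $E$ be a stable extension. Let $\pi_0$ use no default, and let $\pi_{i+1}$ use those $d$ with $\Phi_{\pi_i}\models\alpha_d$ and $\neg\beta_d\notin E$. Set the other bits truthfully. The sequence increases and becomes constant at some $\pi_m$. Then $\mathrm{Th}(\Phi_{\pi_m})=\Gamma(E)=E$, which gives $(\ast)$.

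Conversely, put $E=\mathrm{Th}(\Phi_{\pi_m})$. The last part of $(\ast)$ shows that $\Gamma(E)\subseteq E$, and that $\neg\beta_d\notin E$ for every default ever used. The first two parts then give $\Phi_{\pi_i}\subseteq\Gamma(E)$ by induction on $i$. ∎

**Theorem 7.** *For every finite $B$, the problem $\mathrm{EXT}(B)$ is solvable in time $2^{O(k\,c(B)^k)}\cdot n$ on instances of tree width $k$.*

*Proof.* Compute a decomposition as in Section 2. A marking defines requirements at each node $t$: the formulae in $W\cap X_t$ are true, and $\gamma_d$ is true whenever $d,\gamma_d\in X_t$ and $\mathrm{use}(d)=1$. Together these requirements amount to $\Phi_\pi$.

A *view* at $t$ consists of three bits for each default in $X_t$ and, for each neighbour $s$, one neighbourhood in $M_{st}$ and one in $M_{ts}$. It is *valid* if two conditions hold:

- Its outgoing sets result from its incoming sets by the computation of Lemma 4(1).
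- The bit $\mathrm{pre}(d)$ agrees with the computation of Lemma 4(2) whenever $d,\alpha_d\in X_t$, and so does $\mathrm{ref}(d)$ whenever $d,\beta_d\in X_t$.

The *shared data* of a tree edge $st$ are its two neighbourhoods and the bits of the defaults in $X_s\cap X_t$.

A truthful marking yields valid views that agree on all shared data. Conversely, such a family of views defines a marking $\pi$. By induction on $|T_{st}|$, its neighbourhoods are the sets $N_{st}$ for $\pi$. Since $d$ shares a bag with $\alpha_d$ and a bag with $\beta_d$, the marking is truthful.

A *history* at $t$ is a nonempty sequence of valid views in which consecutive views differ, bits only increase, neighbourhoods only shrink, and each default in $X_t$ satisfies $(\ast)$. Its *trace* on an incident edge is obtained by projecting to the shared data and deleting consecutive repetitions.

We claim that a stable extension exists iff there are histories at all nodes whose traces agree on every edge. Note that $(\ast)$ is unaffected by inserting or deleting consecutive repetitions. So the markings of Lemma 6 yield such histories.

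For the converse, observe that two sequences with the same trace can be given identical projections by repeating entries. Add the nodes of $T$ one at a time, keeping the treated part connected. Align each new history with the sequence of its treated neighbour in this way. Whenever a position of that sequence is repeated, repeat it in all treated sequences. In the end, all sequences have the same length and agree on shared data at every position. They define markings as required by Lemma 6.

Put $\tau=c(B)^{k+1}$. By (1) and Lemma 3, each of the at most six chains of neighbourhoods in a history is generated by at most $\tau$ rows. A history therefore has at most $6\tau+3(k+1)+1$ views. It is specified by its length, these rows, the last position at which each row is used, and the position at which each bit becomes $1$. This takes $O(k\tau)$ bits.

Hence all histories at a node can be listed and checked in time $2^{O(k\tau)}$. Root the tree and work upwards. Retain a history if each child has a retained history with the same trace. Accept if a history is retained at the root. ∎

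**Theorem 8.** *Let $B$ be rich and $1<b<c(B)$. If $\mathrm{FPT}\ne\mathrm{W[1]}$, then $\mathrm{EXT}(B)$ is not solvable in time $2^{O(b^k)}\cdot n^{O(1)}$, even when a path decomposition of width $k$ is supplied.*

*Proof.* Take $\ell,q$ from Lemma 2, and write $b^\ell=q^{1-\delta}$ with $0<\delta<1$. Let $\varphi$ be a nonempty CNF without empty clauses, with variables numbered $1,\dots,v$. Let $h$ be least with $q^h>v$, and choose distinct addresses $\mathbf a_0,\dots,\mathbf a_v\in[q]^h$.

*The knowledge base.* We build a grid of height $h$. Its first $v$ layers are *choice layers*, and we put $i(p)=p$ for them. They are followed, clause by clause, by one layer $p$ for each occurrence of a literal, with $i(p)$ the number of its variable. The relation $Q_{p,j}$ states that $a_{p,j}=a_{p-1,j}$ and
$$e_{p,j}=e_{p,j-1}\land[\,a_{p,j}\text{ is the }j\text{th digit of }\mathbf a_{i(p)}\,].$$
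For $j=1$ it also states that $e_{p,0}=1$. A solution thus amounts to an arbitrary address in $[q]^h$, and $e_p:=e_{p,h}$ is true iff that address is $\mathbf a_{i(p)}$.

Let $W$ be given by Lemma 5. For $A\subseteq[v]$ put $W_A=W\cup\{\neg e_i\mid i\in A\}$. The address $\mathbf a_0$ shows that $W_A$ is consistent, and
$$W_A\models\neg e_p\iff i(p)\in A.\tag{3}$$
We identify $A$ with the assignment that makes exactly the variables in $A$ true.

*The defaults.* Take a fresh variable $y_p$ for each layer. For a literal layer, let $y_p^-$ be $\top$ if the literal is the first of its clause, and $y_{p-1}$ otherwise. The set $D$ consists of the following defaults, with all formulae written as fixed $B$-formulae.

| Layer $p$ | Defaults |
|---|---|
| choice | $\dfrac{\top:\neg y_p}{\neg e_p}$ and $\dfrac{\top:e_p}{y_p}$ |
| positive literal | $\dfrac{y_p^-:e_p}{y_p}$ |
| negative literal | $\dfrac{y_p^-\land\neg e_p:\top}{y_p}$ |
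| last literal of a clause, in addition | $\dfrac{y_p:\top}{\bot}$ |

Since $W$ is consistent, every stable extension has the form $E=\mathrm{Th}(W_A\cup Y)$, where $Y$ is a set of variables $y_p$. By (3), the justification $e_p$ is consistent with such an $E$ iff $i(p)\notin A$. The justification $\neg y_p$ is consistent with $E$ iff $y_p\notin Y$. Applying the defaults layer by layer shows that $E=\Gamma(E)$ iff

- for $i\le v$, we have $y_i\in Y$ exactly when $i\notin A$;
- for a literal layer $p$, we have $y_p\in Y$ exactly when $A$ falsifies this literal and all earlier literals of its clause;
- $y_p\notin Y$ for the last literal $p$ of each clause.

Hence $(W,D)$ has a stable extension iff $\varphi$ is satisfiable.

*The width.* The defaults of layer $p$ contribute $O(1)$ vertices. Put those with no variable other than $x_\top$ into all bags; there are $O(1)$ of them in total. Put the others into all bags of layer $p$. A vertex containing $e_p$ then occurs only in layer $p$, and one containing $y_p$ only in layers $p$ and $p+1$. We obtain a path decomposition of width $k\le\ell h+O(1)$. Since $q^h\le qv$,
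$$b^k=O\bigl(q^{(1-\delta)h}\bigr)=O(v^{1-\delta}).$$
The excluded algorithm would therefore decide satisfiability in time $2^{O(v^{1-\delta})}|\varphi|^{O(1)}$.

*Cliques.* To find a clique of size $K\ge2$ in a graph with $m\ge K$ vertices, use $K$ blocks of $\lceil\log m\rceil$ variables. For each pair of blocks, forbid by one clause each pair of bit strings that does not name two adjacent vertices. This CNF has size $m^{O(1)}$ and $v=K\lceil\log m\rceil$ variables. If $v^\delta\ge K$, then $v^{1-\delta}\le\lceil\log m\rceil$. Otherwise $v^{1-\delta}\le K^{1/\delta}$. So the clique problem would be solvable in time $2^{O(K^{1/\delta})}m^{O(1)}$, giving $\mathrm{FPT}=\mathrm{W[1]}$. ∎

## 5 Autoepistemic Logic

The same base governs expansion existence. The algorithm is simpler, because no order of derivation has to be tracked.

**Theorem 9.** *For every finite $B$, the problem $\mathrm{EXP}(B)$ is solvable in time $2^{O(k\,c(B)^k)}\cdot n$ on instances of tree width $k$.*

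*Proof.* A marking now gives one bit to each subformula $L\varphi$ and so defines a set $\Lambda$. At a node $t$, require the formulae in $\Sigma\cap X_t$ to be true and each $L\varphi\in X_t$ to have the value of its bit. These requirements amount to $\Sigma\cup\Lambda$.

Define views as in Theorem 7, with one bit for each $L\varphi$ in the bag. In a valid view, this bit must agree with the answer of Lemma 4(2) for $\varphi$ whenever $\varphi$ is also in the bag. Since $L\varphi$ and $\varphi$ are adjacent, the earlier argument shows that a full set exists iff there are valid views agreeing on all shared data. By (1) and Lemma 3, each node has $2^{O(k\,c(B)^k)}$ views. A bottom-up pass finishes the proof. ∎

**Theorem 10.** *Let $B$ be rich and $1<b<c(B)$. If $\mathrm{FPT}\ne\mathrm{W[1]}$, then $\mathrm{EXP}(B)$ is not solvable in time $2^{O(b^k)}\cdot n^{O(1)}$, even when a path decomposition of width $k$ is supplied.*

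*Proof.* Keep the notation of Theorem 8 and let $z$ be a fresh variable. The set $\Sigma$ consists of $W$ and the following formulae.

| Layer $p$ | Formula |
|---|---|
| choice | $L\neg e_p\to\neg e_p$ |
| positive literal | $(y_p^-\land\neg L\neg e_p)\to y_p$ |
| negative literal | $(y_p^-\land L\neg e_p)\to y_p$ |
| last literal of a clause, in addition | $(y_p\land\neg Lz)\to z$ |

Let $\Lambda$ fix all $L$-atoms, and put $A=\{i\le v\mid L\neg e_i\in\Lambda\}$. Then $\Sigma\cup\Lambda$ is equivalent to $\Lambda\cup W_A$ together with definite Horn clauses over $z$ and the variables $y_p$. So it is consistent. By (3), the fullness conditions for the atoms $L\neg e_p$ say precisely that $L\neg e_p\in\Lambda$ iff $i(p)\in A$.

Assume these conditions hold. If $Lz\in\Lambda$, then no Horn clause derives $z$, and $\Lambda$ is not full. If $\neg Lz\in\Lambda$, then $z$ is derived iff $A$ falsifies a clause. Hence a full set exists iff $\varphi$ is satisfiable.

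Extend the decomposition as before, now putting the $O(1)$ vertices built from $x_\top$ and $z$ alone into all bags. The width is $\ell h+O(1)$, and the rest of the proof of Theorem 8 applies. ∎

## 6 Values of the Capacity

For rich $B$, and assuming $\mathrm{FPT}\ne\mathrm{W[1]}$, we now know that $c(B)$ is the infimum of the achievable bases in both logics. The results of this section concern the number $c(B)$ itself and need no hypothesis.

**Lemma 11.** *Fix a field. If every matrix in $\mathcal M_B$ has the same zero pattern as some matrix of rank at most $R$ over that field, then $c(B)\le R$.*

*Proof.* Replace each factor of a product of $\ell$ matrices by such a matrix. The new product has rank at most $R^\ell$, and a triangular family gives a nonsingular submatrix of it. ∎

**Theorem 12.**

1. *Let $B$ be rich with all arities at most two. Then $c(B)=4$ if $B$ contains $\oplus$ or $\leftrightarrow$, and $c(B)=3$ otherwise.*
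2. *If $f$ is majority of odd arity $r\ge3$, then $c(\{\land,\lor,\neg,f\})=r+1$.*
3. *If $m\ge2$ and $f$ tests whether the sum of its $r\ge2m-2$ arguments is divisible by $m$, then $c(\{\land,\lor,\neg,f\})=m+2$.*

*Proof.* A cut matrix is the direct sum of two blocks, one for each value bit. Ranks of the blocks add, and their triangular families can be concatenated. We apply Lemma 11 over $\mathbb C$.

For part 1, the rank is at most two if all arguments are on one side or the function depends on at most one argument. Otherwise, for $\oplus$ and $\leftrightarrow$, both blocks are $2\times2$ permutation matrices. Every other binary function is a conjunction up to negations. Up to reordering, its blocks are $\left(\begin{smallmatrix}0&0\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, so both the rank and $\operatorname{tri}$ equal three. A rich set contains such a function, since not all its members are affine.

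For part 2, write $r=2m+1$. One side has at most $m$ arguments, and only their sum matters. So each block has rank at most $m+1$. For $|I|=m$, the two blocks contain the matrices $[a\ge a']$ and $[a\le a']$ with $0\le a,a'\le m$.

For part 3, the block for value $1$ has rank at most $m$. Let $a,a'$ be the sums on the two sides, and let $\omega$ be a primitive $m$th root of unity. The other block has the zero pattern of $1-\omega^{a+a'}$, which has rank at most two (compare [10]). For $|I|=m-1$, the blocks contain permutation matrices of orders $m$ and $2$. ∎

These values might suggest a simple formula for $c(B)$. The next construction shows that any such formula would also give the Shannon capacity
$$\Theta(H)=\sup_{\ell\ge1}\alpha(H^{\boxtimes\ell})^{1/\ell}$$
of every graph $H$. Here $\alpha$ is the independence number, and distinct words are adjacent in $H^{\boxtimes\ell}$ if they are equal or adjacent in every coordinate.

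**Theorem 13.** *Let $H$ be a graph with $\nu\ge1$ vertices. For each $N\ge2$ one can construct a connective $f_N$ such that $c_N:=c(\{\land,\neg,f_N\})$ satisfies*
$$N\,\Theta(H)\le c_N\le N\,\Theta(H)+4^{\nu+1}\qquad\text{and}\qquad\frac{c_{N+1}}{N+1}\le\frac{c_N}{N}.$$

*Proof.* The arguments of $f_N$ are a *control* $(u,u')\in\{0,1\}^{\nu}\times\{0,1\}^\nu$ and a *counter* $z\in\{0,1\}^{2N}$. Let $\chi_g$ be the unit vector of a vertex $g$, and let $|z|$ be the number of ones in $z$. Put
$$f_N(u,u',z)=\begin{cases}[\,|z|=N-1\,]&\text{if }u=u'=\chi_g\text{ for some }g,\\ 0&\text{if }(u,u')=(\chi_g,\chi_{g'})\text{ with }g\ne g'\text{ nonadjacent},\\ 1&\text{otherwise.}\end{cases}$$
Controls of the first kind are called *diagonal*.

Consider any cut matrix of $f_N$. A row with $w$ ones among its counter bits has *index* $w$. A column with $w$ ones has index $N-1-w$. Indices outside $\{0,\dots,N-1\}$ are replaced by the symbol *void*. A row and a column *match* if their indices are equal and not void, which happens exactly when $|z|=N-1$. An entry depends only on the value bits, the control, and whether there is a match. If each side has $N$ counter bits, then all indices, including void, occur on both sides.

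*Lower bound.* Put $u$ and half of the counter on the row side. For each vertex $g$ and each index $a$ other than void, take a row and a column with value bit $1$, control part $\chi_g$, and index $a$. Row $(g,a)$ and column $(g',a')$ meet in a $1$ iff $g,g'$ are adjacent or $(g,a)=(g',a')$. An independent set $C$ of $H^{\boxtimes\ell}$, combined with arbitrary indices, thus gives an identity submatrix of order $N^\ell|C|$ in the $\ell$th power. Hence $c_N\ge N\Theta(H)$.

*Upper bound.* We must now handle all splits of the arguments, and products that mix them. Say that two $1$-entries *collide* if both their cross entries are also $1$. In a product, two members of a triangular family cannot collide in every factor.

Call a $1$-entry of a cut matrix of $f_N$ *special* if its control is diagonal and its value bit is $1$. It then has a vertex $g$ and a matched index $a$. Two special entries with the same index collide whenever their vertices $g,g'$ are equal or adjacent. Indeed, both cross entries are matches. Both halves of their controls are supported in $\{g,g'\}$, so the second case in the definition of $f_N$ cannot apply.

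All other $1$-entries, including those of the matrices for $\land$ and $\neg$ and of $U$, are *ordinary*. In each factor we divide them into at most $4^\nu$ classes and discard some at random, as follows.

- A factor not belonging to $f_N$ has at most four $1$-entries. Each forms its own class, and all are kept.
- In a factor belonging to $f_N$, the class of an entry is its control. Entries with the same nondiagonal control collide, and all are kept.
- Ordinary entries with diagonal control have value bit $0$ and no match. Choose $Z\subseteq\{0,\dots,N-1\}$ uniformly. Keep such an entry if its row index is in $Z$ or void, and its column index is outside $Z$ or void.

Each ordinary entry is kept with probability at least $1/4$, and kept entries of the same class collide.

Now take a triangular family in a product of $\ell$ factors, and fix $J\subseteq[\ell]$ of size $j$. Consider the members that are special exactly in the factors $J$. Choose the sets $Z$ independently. For some outcome, a fraction at least $4^{-(\ell-j)}$ of these members is kept in every factor outside $J$. Group the kept members by their classes outside $J$ and their indices in $J$. There are at most $4^{\nu(\ell-j)}N^j$ groups.

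Within a group, the words of vertices on $J$ must be distinct and pairwise nonadjacent, as otherwise two members would collide in every factor. So a group has at most $\Theta(H)^j$ members. The length of the family is therefore at most
$$\sum_{j=0}^{\ell}\binom{\ell}{j}\bigl(N\Theta(H)\bigr)^j\,4^{(\nu+1)(\ell-j)}=\bigl(N\Theta(H)+4^{\nu+1}\bigr)^\ell.$$

*Monotonicity.* Take a triangular family of length $m$ in a product of $\ell$ matrices for $\{\land,\neg,f_{N+1}\}$. Replace each cut matrix of $f_{N+1}$ by one of $f_N$ with the same split of the control and an even split of the counter. Keep all value bits and control bits. Change the indices by the following random rule, independently in each factor, with void always remaining void.

- For rows and columns with value bit $1$, make one uniformly chosen index void and renumber the other $N$.
- For rows and columns with value bit $0$, merge a uniformly chosen pair of indices and renumber the resulting $N$.

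The first operation creates no match, and the second destroys none. A match can only raise the value of the connective. Hence no $0$-entry becomes $1$.

A given $1$-entry becomes $0$ with probability at most $1/(N+1)$ in the first case, and at most $1/\binom{N+1}{2}\le1/(N+1)$ in the second. So for some outcome at least $m\,(N/(N+1))^\ell$ members remain $1$-entries in all factors. They form a triangular family. Thus $c_N\ge\frac{N}{N+1}\,m^{1/\ell}$, and taking the supremum completes the proof. ∎

**Corollary 14.** *There are infinitely many functionally complete sets whose capacity is not an integer. Moreover, an algorithm computing $c(B)$ within additive error $1$ for such complete sets as those of Theorem 13 would compute the Shannon capacity of every graph to any prescribed precision.*

*Proof.* Let $H$ be the pentagon, so that $\Theta(H)=\sqrt5$ by Lovász [16]. For all large $N$, Theorem 13 gives
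$$c_{N+1}-c_N\le\frac{c_{N+1}}{N+1}\le\sqrt5+\frac{4^6}{N+1}<3.$$
If all but finitely many $c_N$ were integers, we would have $c_N\le2N+O(1)$. This contradicts $c_N\ge\sqrt5\,N$. For the second statement, an approximation of $c_N$ divided by $N$ differs from $\Theta(H)$ by at most $(4^{\nu+1}+1)/N$. ∎

Finally, the capacity cannot be found one connective at a time. We adapt Alon's use of two different primes for the Shannon capacity of a union [1].

**Theorem 15.** *For every prime $p$ there are functionally complete sets $B,B'$ with $c(B),c(B')\le2(2p^2+1)^{4p}$ and $c(B\cup B')\ge2^{p^2/2}$.*

*Proof.* Choose a prime $p'$ with $p<p'<2p$, and put $m=p^2$. For $x,y\in\{0,1\}^m$, let $f(x,y)$ and $f'(x,y)$ state that the Hamming distance of $x$ and $y$ is divisible by $p$ and by $p'$, respectively. Put $B=\{\land,\neg,f\}$ and $B'=\{\land,\neg,f'\}$.

Over $\mathbb F_p$ we have $f=1-\bigl(\sum_i(x_i-y_i)^2\bigr)^{p-1}$, and likewise for $f'$ over $\mathbb F_{p'}$. These functions and their negations have degree below $4p$, and hence at most $(2m+1)^{4p}$ monomials. Under any split of the arguments, a monomial has rank at most one. Lemma 11 gives the upper bounds.

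For the lower bound, split both connectives between $x$ and $y$, and take the product of the two cut matrices. Row $((1,x),(1,x))$ and column $((1,y),(1,y))$ meet in a $1$ iff $pp'$ divides the distance. Since $pp'>m$, this means $x=y$. So a product of two factors contains an identity matrix of order $2^m$. ∎

## 7 Conclusion

We determined how far the running times of [17] for default logic and autoepistemic logic can be improved. For every rich set $B$, the optimal dependence on the tree width is $2^{(c(B)\pm o(1))^k}$, provided that $\mathrm{FPT}\ne\mathrm{W[1]}$. The base is a small integer for the usual connectives, while the bases of arbitrary connectives encode the Shannon capacities of all graphs.

Our lower bounds do not settle the subexponential factors next to $c(B)^k$, and they do not cover sets that are not rich. We also do not know a set whose capacity is provably irrational. For the implication problem, a matching algorithm for connectives of arity greater than two remains open.

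## A Bounds for the Implication Problem

The problem $\mathrm{IMP}(B)$ asks whether $F\models G$ for finite sets $F,G$ of $B$-formulae. Here the capacity appears one exponential lower. We use the *primal pathwidth SETH* [11]. It states that, for every $\varepsilon>0$, 3-SAT cannot be solved in time $(2-\varepsilon)^wn^{O(1)}$ when a path decomposition of the primal graph of width $w$ is given. In the primal graph, two variables are adjacent if they share a clause.

**Theorem 16.** *Let $B$ be rich, and let instances be given with a tree decomposition of width $k$.*

1. *Under the primal pathwidth SETH, $\mathrm{IMP}(B)$ is not solvable in time $b^kn^{O(1)}$ for any $1<b<c(B)$.*
2. *If all arities in $B$ are at most two, then $\mathrm{IMP}(B)$ is solvable in time $c(B)^kn^{O(1)}$.*

*Proof.* For part 1, take $\ell,q,\delta$ as in Theorem 8, and a 3-CNF with a path decomposition of width $w$. Assign each variable one of $w+1$ slots, greedily along the path, so that variables in a common bag have different slots. Store the slots as the bits of $h=\lceil(w+1)/\log q\rceil$ digits.

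Build a grid by going through the bags in order. For each new variable, add a layer that allows its slot to change and preserves all other slots. Then, for each clause contained in the bag, add a layer that preserves all digits and requires $e_{p,0}=0$, $e_{p,h}=1$, and
$$e_{p,j}=e_{p,j-1}\lor[\,\text{a slot of digit }j\text{ satisfies the clause}\,].$$
The grid has a solution iff the CNF is satisfiable. With $W$ from Lemma 5 and a fresh variable $z$, we have $W\models z$ iff the CNF is unsatisfiable. The width is $k\le\ell w/\log q+O(1)$, so $b^k=O(2^{(1-\delta)w})$.

For part 2, note that $F\models G$ iff $F$ and $F\cup G$ have equally many models over the variables of the instance. By the proof of Theorem 12, the cut matrix $M_{f,\{1\}}$ of a binary $f\in B$ has rational rank at most $c(B)$. So the indicators $[f(y_1,y_2)=0]$ and $[f(y_1,y_2)=1]$ are sums of products $\mu_1(y_1)\mu_2(y_2)$, with at most $c(B)$ terms in total.

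Let the *states* of a binary gate be these terms. A state determines the value of the gate, and it weights the edge to $y_i$ by $\mu_i$ applied to the value of $y_i$. The states of variables and unary gates are their truth values, and the edge from a unary gate to its argument has weight $1$ or $0$ according to whether the gate is correct. A constant has a single state. For formulae required to be true, allow only states of value $1$.

By distributivity, the number of models is the sum, over all choices of states, of the product of all edge weights. The usual dynamic program evaluates this sum. Its tables have at most $c(B)^{k+1}$ entries. It multiplies in each edge weight once, sums over the states of a forgotten vertex, and multiplies tables pointwise at join nodes. All numbers have polynomial length. ∎
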